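# Uniform Quantile Regret for Unbounded Losses: Root-Logarithmic Regularizers and a Log-Normal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded losses, FTRL with a root-logarithmic regularizer (Negrea, Bilodeau, Campolongo, Orabona, and Roy 2021) competes with every quantile of the experts at once. Up to a constant, it does as well as a player who is told the quantile in advance. We ask whether this remains possible when losses are unbounded and only their tails under the prior are controlled. For every tail envelope, we determine the Pareto frontier of simultaneous quantile guarantees up to universal constants. Uniformity is free exactly when the tails are no heavier than log-normal at every scale, and a generalized root-logarithmic regularizer is then minimax optimal at all quantiles. Beyond this threshold no algorithm is, and $f$-divergence FTRL can be far from the frontier. On the unit ball of $L^p$, $p\ge2$, the $\epsilon$-quantile regret divided by $\sqrt T$ has order $\epsilon^{-1/p}$ when $\epsilon$ is known, $\epsilon^{-1/p}\sqrt{\log(1/\epsilon)}$ for the best uniform algorithm, and $\epsilon^{-1/(p-1)}$ for the best uniform $f$-divergence FTRL.

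## 1 Introduction

We study prediction with expert advice on a possibly uncountable set of experts equipped with a prior. In each round the player chooses a mixture of experts and pays its average loss. The $\epsilon$-quantile regret [CFH09] compares the player's total loss with that of the best $\epsilon$-fraction of the experts.

For bounded losses, the minimax $\epsilon$-quantile regret has order $\sqrt{T\log(1/\epsilon)}$. Negrea et al. [NBCOR21] proved the lower bound. They also attained it for all $\epsilon$ simultaneously by follow-the-regularized-leader (FTRL), using an $f$-divergence that approximately solves $f\cdot f''=1$. Thus ignorance of $\epsilon$ costs only a constant factor, and one univariate function encodes an optimal algorithm.

On continuous expert classes, however, losses are rarely bounded. Under a Gaussian prior on linear predictors, the hinge loss has Gaussian tails and the exponential loss has log-normal tails. The experts with large losses also change from round to round. *For which tails is uniformity over quantiles free, and for which can an $f$-divergence deliver it?*

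**Contributions** We describe tails by an envelope $H(u)$, which bounds the root-mean-square loss on any set of prior mass $e^{-u}$. The benchmark is the minimax regret for known $\epsilon=e^{-u}$, which has order $\Gamma(u)\sqrt T$ with $\Gamma(u)^2=1+\int_0^uH^2$.

First, we find the price of uniformity. A player with regret $\kappa\sqrt T$ against the median expert must pay an additional $H(u)\sqrt{T\log_+(H(u)/\kappa)}$, up to a universal constant, and one anytime algorithm pays no more at any quantile. The same term is necessary and sufficient for general symmetric loss classes.

Second, we show that the two questions have the same answer. Some player is minimax optimal at all quantiles if and only if $(\log\Gamma)^2$ is Lipschitz. In that case FTRL with an explicit root-logarithmic regularizer is such a player. Log-normal tails lie on the boundary and satisfy the condition.

Finally, we prove a lower bound for all linearly decomposable regularizers, with arbitrary dependence on time. For polynomial tails it separates them from the frontier by a power of $1/\epsilon$.

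**Related Work** Uniform quantile bounds for bounded losses were developed in [CFH09; CV10; OP16; NBCOR21], with better constants in [HLP22] and second-order versions in [KE15; FHPQW26]. The closest treatment of our setting is by Alquier [A21], who introduced $f$-divergence FTRL for unbounded losses. For losses bounded in $L^2$, his $\chi^2$ bound gives $\sqrt T/\epsilon$ uniformly, and $\sqrt{T/\epsilon}$ after tuning to $\epsilon$. Recent work on heavy-tailed experts [MEH25; SI26] concerns a different model, in which each of finitely many experts has a random loss with a bounded moment.

Several of our tools have precedents. The benchmark for known $\epsilon$ is in the spirit of $p$-norm and sparse-gain bounds [G03; KP16], and its lower bound uses the halving argument of [BPS09]. Overheads of the form $h\sqrt{T\log h}$ occur in multi-scale learning and online model selection [BDHN17; FKMS17; CO18]. These methods yield our uniform upper bound for $L^p$ up to logarithmic factors, but locating the threshold requires removing all such factors. We do so with a chain of asymmetric two-action learners, an idea from [KP11]. The matching lower bound adapts an argument from unconstrained learning [SM12]; see also [K13]. Our FTRL analysis builds on the cancellation of stability and penalty terms in [NBCOR21].

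## 2 Notation

Let $(\Theta,\Sigma,\pi)$ be a probability space of experts, let $\mathcal X$ be the set of probability densities with respect to $\pi$, and write $\langle\ell,x\rangle=\int\ell x\,d\pi$. Throughout, $\epsilon\in(0,1]$ and $u=\log(1/\epsilon)$ denote the same quantile, $\mathcal X_u=\{x\in\mathcal X:x\le e^u\}$, and $\log_+=\max(\log,0)$. Upper bounds hold for every prior. **Lower bounds in Section 3 assume that $\pi$ is non-atomic.**

**Prediction with expert advice** In round $t$, the player chooses a distribution $\mu_t$ as a function of past losses, and then observes $\ell_t$ from a known class. Losses in the class must be integrable under $\mu_t$. The regret against a distribution $q$ is
$$R_T(q)=\sum_{t=1}^T\big(\mathbb E_{\mu_t}\ell_t-\mathbb E_q\ell_t\big).$$
We identify densities with their distributions, write $\delta_\theta$ for a point mass, and define
$$R_T^\epsilon=\sup_{\pi(E)\ge\epsilon}\ \inf_{\theta\in E}R_T(\delta_\theta),\qquad \overline R_T^\epsilon=\sup_{x\in\mathcal X_u}R_T(x).$$
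The first is the quantile regret, and the second is the regret against the average of the top $\epsilon$-fraction. Since $R_T^\epsilon\le\overline R_T^\epsilon$, we bound the first from below and the second from above. A player *guarantees* a bound if it holds on every loss sequence in the class.

**Tail envelopes** An *envelope* is a nondecreasing function $H:[0,\infty)\to[1,\infty)$ such that $H(0)=1$ and $e^{-u}H(u)^2$ is nonincreasing. In particular, $\log H$ is $\frac12$-Lipschitz. Its loss class and its rate are
$$\mathcal L_H=\Big\{\ell:\ \mathbb E_\pi[\ell^2\mid E]\le H\big(\log\tfrac1{\pi(E)}\big)^2\ \text{ whenever }\pi(E)>0\Big\},\qquad \Gamma(u)=\Big(1+\int_0^uH(s)^2ds\Big)^{1/2}.$$
The extreme cases $H=1$ and $H(u)=e^{u/2}$ give the unit balls of $L^\infty(\pi)$ and $L^2(\pi)$. For each integer $j\ge0$ such that $H$ attains $2^j$, let $u_j=\min\{u:H(u)=2^j\}$. Sums involving $u_j$ range over these $j$ only.

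**Follow-the-regularized-leader** Let $L_t=\sum_{s\le t}\ell_s$. FTRL with *linearly decomposable* regularizers plays the density
$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\langle L_{t-1},x\rangle+\int f_t(x)\,d\pi\Big\}.$$
The functions $f_t:[0,\infty)\to\mathbb R$ are fixed in advance, continuous, strictly convex, and differentiable on $(0,\infty)$. The minimum is over densities with a finite regularizer. The case $f_t=f/\eta_t$ is *$f$-divergence FTRL* with scaling $\eta_t$. Adding a constant to $f$ does not change the algorithm.

## 3 Uniform quantile regret for unbounded losses

We state the results for $\mathcal L_H$ first. Section 4 gives the general tools behind them, and all proofs are in the appendices. We begin with the benchmark.

**Proposition 1.** *For each $\epsilon$, some player with plays in $\mathcal X_u$ guarantees $\overline R_T^\epsilon\le36\,\Gamma(u)\sqrt T$ for all $T$. If $\epsilon\le1/2$ and $T\ge3u$, every player has $R_T^\epsilon\ge\Gamma(u)\sqrt T/8$ on some sequence.*

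When one player must serve all quantiles, the rate $\Gamma$ is replaced by
$$\Gamma_\kappa(u)=\Gamma(u)+H(u)\sqrt{\log_+\big(H(u)/\kappa\big)}.$$

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every envelope $H$ and every $\kappa\ge1$.*

1. *Some player guarantees $\overline R_T^\epsilon\le C(\kappa+\Gamma_\kappa(u))\sqrt T$ for all $\epsilon$ and $T$ simultaneously.*
2. *If $\epsilon\le1/2$ and $T\ge3u$, every player that guarantees $R_T^{1/2}\le\kappa\sqrt T$ has $R_T^\epsilon\ge\Gamma_\kappa(u)\sqrt T/20$ on some sequence.*

This describes the whole Pareto frontier up to constants. Suppose a player has worst-case median regret $\kappa_0\sqrt T$, where $T\ge3$. Then $\kappa_0\ge1/8$, and its worst-case regret at smaller quantiles is at least $\kappa_0\sqrt T$. Hence the player in part 1 with $\kappa=\max(1,\kappa_0)$ matches it, up to a universal factor, at every $\epsilon\in[e^{-T/3},1/2]$.

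Next we determine when the extra term is negligible. Define the generalized root-logarithmic regularizer
$$f_H(x)=\int_1^x\Big(1+\sum_j4^j\log(1+s/m_j)\Big)^{1/2}ds,\qquad m_j=\frac{e^{u_j}}{\Gamma(u_j)^2}.$$

**Theorem 2.** *For a non-atomic prior, the following are equivalent.*

1. *There is a $C$ such that, for every $T$, some player guarantees $R_T^\epsilon\le C\,\Gamma(u)\sqrt T$ for all $\epsilon\le1/2$.*
2. *The function $(\log\Gamma)^2$ is Lipschitz on $[0,\infty)$.*
3. *The function $f_H$ is finite, and there are $c,C'>0$ such that $f_H$-divergence FTRL with $\eta_t=c/\sqrt t$ guarantees, for all $T$ and $q\ll\pi$,*
$$R_T(q)\le C'\sqrt T\ \mathbb E_q\,\Gamma\Big(\log_+\frac{dq}{d\pi}\Big).$$

*The implication $2\Rightarrow3$ holds for every prior, with $c$ and $C'$ depending only on the Lipschitz constant.*

If the Lipschitz constant is $M$, then $H(u)\le\Gamma(u)\le e^{\sqrt{Mu}}$, so $\pi(|\ell|>s)\le e^{-(\log s)^2/M}$ for $s\ge1$ by Lemma 4 below. Condition 2 imposes this log-normal growth at every scale.

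### 3.1 Examples of tail envelopes

**Example 1 (Bounded losses).** For $H=1$ we have $f_H'(x)=\sqrt{1+\log(1+x)}$, a variant of the regularizer in [NBCOR21]. Since $\mathbb E_q\log_+(dq/d\pi)\le\mathrm{KL}(q\Vert\pi)+1/e$, Theorem 2 and Jensen's inequality recover their root-KL bound up to constants.

**Example 2 (Sub-Gaussian losses).** If $\mathbb E_\pi e^{\ell^2}\le e$, Jensen's inequality gives $\ell\in\mathcal L_H$ for $H(u)=\sqrt{1+u}$. Here $\Gamma(u)\asymp1+u$, and Theorem 2 gives $R_T(q)\lesssim\sqrt T\,(1+\mathrm{KL}(q\Vert\pi))$. This linear dependence on KL, familiar from untuned Hedge, is suboptimal for bounded losses. For this class it is minimax optimal at every quantile.

**Example 3 (Exponential loss).** Let $\pi$ be standard Gaussian on $\mathbb R^d$ and $\ell(\theta)=\exp(-y\,a^\top\theta)$, with $|y|\le1$ and $\|a\|\le s$. Then $\|\ell\|_p\le e^{ps^2/2}$. By Hölder's inequality, $e^{-s^2}\ell\in\mathcal L_H$ for
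$$H(u)=\min_{p\ge2}e^{(p-2)s^2/2+u/p},$$
which equals $e^{s\sqrt{2u}-s^2}$ when $u\ge2s^2$. For large $u$ we get $\Gamma(u)\asymp u^{1/4}H(u)$. The derivative of $(\log\Gamma)^2$ is $H^2\log\Gamma/\Gamma^2$, which is therefore bounded. Theorem 2 gives regret $\sqrt T\epsilon^{-o(1)}$ uniformly, whereas the $\chi^2$ bound that [A21] applies to this example is polynomial in $1/\epsilon$.

### 3.2 Lower bound for linearly decomposable regularizers

The player in Theorem 1 combines many FTRL instances. Beyond the threshold, a single linearly decomposable instance can be much worse.

**Theorem 3.** *Let $1\le\kappa\le\rho$, $\epsilon\le1/2$, and $T\ge\max(3u,256\rho^2)$. Suppose FTRL with linearly decomposable regularizers, which may depend on $T$, guarantees $R_T^{1/2}\le\kappa\sqrt T$ and $R_T^\epsilon\le\rho\sqrt T$. Then*
$$H\big(u+\log(\rho/\kappa)\big)\le136\,\rho.$$

The lower bounds of this section use only losses with $|\ell|\le H(v)\mathbf 1_E$ and $\pi(E)=e^{-v}$ for some $v$. For $H(u)=e^{u/p}$ these lie in the unit ball of $L^p(\pi)$, which is contained in $\mathcal L_H$. So the results also apply to that ball, and there Theorem 3 is tight.

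**Corollary 1.** *Let losses lie in the unit ball of $L^p(\pi)$, $2\le p<\infty$. Let $\kappa\ge1$, $\epsilon\le1/2$, and $T\ge256\epsilon^{-2}$, and suppose $\kappa\le136^{-2}(\kappa\epsilon)^{-1/(p-1)}$. Every FTRL with linearly decomposable regularizers that guarantees $R_T^{1/2}\le\kappa\sqrt T$ has worst-case $R_T^\epsilon$ at least a universal constant times $(\kappa\epsilon)^{-1/(p-1)}\sqrt T$. Conversely, $f(x)=(1+x)^{p/(p-1)}$ with a scaling proportional to $1/\sqrt t$ guarantees $\overline R_T^\epsilon\le C_p\,\epsilon^{-1/(p-1)}\sqrt T$ for all $\epsilon$ and $T$.*

The table lists the resulting orders of regret divided by $\sqrt T$, for small $\epsilon$ and large $T$. The last two columns require median regret $O(\sqrt T)$. Constants depend on the tail parameters.

| Tails | $H(u)$ | Known $\epsilon$ | Best uniform player | Best decomposable FTRL |
|---|---|---|---|---|
| Bounded | $1$ | $\sqrt u$ | same | same |
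| Sub-Gaussian | $\sqrt u$ | $u$ | same | same |
| Log-normal | $e^{c\sqrt u}$ | $u^{1/4}e^{c\sqrt u}$ | same | same |
| $\frac12<\tau<1$ | $e^{u^\tau}$ | $u^{(1-\tau)/2}e^{u^\tau}$ | $u^{\tau/2}e^{u^\tau}$ | at least $e^{u^\tau+cu^{2\tau-1}}$ |
| $L^p$ ball | $e^{u/p}$ | $\epsilon^{-1/p}$ | $\epsilon^{-1/p}\sqrt u$ | $\epsilon^{-1/(p-1)}$ |

For $p=2$, it follows that no other $f$ or data-independent scaling improves the order of Alquier's uniform $\sqrt T/\epsilon$ bound, although other algorithms do.

### 3.3 Intuition for the log-normal threshold

The following heuristic is not used in the proofs. Experts with density $x=e^v$ occupy prior mass at most $e^{-v}$. This suggests replacing $f\cdot f''=1$ by $f\cdot f''=H(v)^2$, whose solution has $f'(e^v)\approx\Gamma(v)$.

However, these experts need not fill that mass. Their contribution to the regularizer, which pays for their instability, falls to constant order once their total weight is $1/\Gamma(v)$. Their prior mass is then $e^{-v}/\Gamma(v)$, and their losses can be as large as $H(v+\log\Gamma(v))$. The balancing equation must therefore look ahead by $\log\Gamma(v)$. This is harmless when $\Gamma(v+\log\Gamma(v))\lesssim\Gamma(v)$, which is the content of the Lipschitz condition. Theorem 3 makes the look-ahead precise.

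## 4 FTRL analysis for general loss classes

### 4.1 FTRL with self-bounded stability

All our upper bounds rest on one inequality, which needs no bound on the size of the losses.

**Theorem 4.** *Let $\nu$ be a finite measure, and let $f\ge0$ be twice continuously differentiable on $[0,\infty)$ with $f''$ positive and nonincreasing. Let $K$ be a convex set of nonnegative functions on which $\Psi(x)=\int f(x)\,d\nu$ and each $\int|\ell_t|x\,d\nu$ are finite. Suppose*
$$\int\frac{\ell_t^2}{f''(x)}\,d\nu\le\beta\,\Psi(x)\qquad\text{for all }x\in K\text{ and all }t.\tag{1}$$
*If $x_t$ minimizes $\int L_{t-1}x\,d\nu+\sqrt{3\beta t}\,\Psi(x)$ over $K$ for every $t$, then for all $x\in K$ and $T$,*
$$\sum_{t=1}^T\int\ell_t(x_t-x)\,d\nu\le\sqrt{6\beta T}\,\Psi(x).$$

The next lemma supplies minimizers for unbounded losses. They have the same form as in [A21; NBCOR21].

**Lemma 1.** *Let $\nu=\pi$, let $f$ be as in Theorem 4 with $f'\to\infty$, and put $f^*(y)=\sup_{x\ge0}(xy-f(x))$. Suppose $f^*(c|\ell_t|)$ is integrable for all $c>0$ and all $t$. Then $\langle|\ell_t|,x\rangle$ is finite on $K=\{x\in\mathcal X:\Psi(x)<\infty\}$, and the minimizers in Theorem 4 exist.*

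### 4.2 The price of uniformity

The extra term in Theorem 1 does not depend on the structure of $\mathcal L_H$. For any symmetric class, it is determined by the largest one-round difference between a comparator and the prior.

**Theorem 5.** *Let $\mathcal L\subseteq L^1(\pi)$ be any loss class.*

1. *Let $0<h\le\gamma$ be continuous nondecreasing functions on $[0,\infty)$, with $\gamma$ unbounded. Suppose $|\langle\ell,x-1\rangle|\le h(u)$ for all $\ell\in\mathcal L$ and $x\in\mathcal X_u$. Suppose also that, for each $u$, some player with plays in $\mathcal X_u$ guarantees $\overline R_T^\epsilon\le\gamma(u)\sqrt T$ for all $T$. Then for each $\kappa\ge\gamma(0)$, one player guarantees, for all $T$ and $\epsilon$,*
$$R_T(\pi)\le10\kappa\sqrt T,\qquad\overline R_T^\epsilon\le160\sqrt T\Big(\kappa+\gamma(u)+h(u)\sqrt{\log_+(h(u)/\kappa)}\Big).$$
2. *Let $\pm\ell\in\mathcal L$, $x\in\mathcal X_u$, $a=\langle\ell,x-1\rangle>0$, $\kappa>0$, and $T\ge\log(a/\kappa)$. Every player that guarantees $R_T(\pi)\le\kappa\sqrt T$ has $\overline R_T^\epsilon\ge\frac a{12}\sqrt{T\log_+(a/\kappa)}$ on some sequence.*

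## 5 Limitations

Our algorithms need to know the envelope, which plays the role of the loss range. Optimality is over the class $\mathcal L_H$, so a particular parametric family of losses may admit smaller regret. The lower bounds use losses of both signs, and we do not determine the rates for nonnegative losses. Theorem 3 does not cover regularizers chosen from the data. Finally, we have not optimized constants, and computing the FTRL density requires integration against the prior.

## A Proofs for general loss classes

**Proof of Theorem 4.** In this proof, inner products are taken under $\nu$. Put $\lambda_t=\sqrt{3\beta t}$, $F_t(x)=\langle L_{t-1},x\rangle+\lambda_t\Psi(x)$, $\Psi_t=\Psi(x_t)$, and $w_t=f''(\max(x_t,x_{t+1}))$. Pointwise, $f$ is $w_t$-strongly convex between $x_t$ and $x_{t+1}$. Comparing $x_t$ with $(1-s)x_t+sx_{t+1}$ for $s\in(0,1)$ gives
$$F_t(x_t)\le(1-s)F_t(x_t)+sF_t(x_{t+1})-\frac{\lambda_ts(1-s)}2\int w_t(x_{t+1}-x_t)^2d\nu.$$
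Rearrange, divide by $s$, and let $s\downarrow0$ to get $F_t(x_{t+1})-F_t(x_t)\ge\frac{\lambda_t}2\int w_t(x_{t+1}-x_t)^2d\nu$. We also have $1/w_t\le1/f''(x_t)+1/f''(x_{t+1})$. Young's inequality and (1) now give
$$\langle\ell_t,x_t-x_{t+1}\rangle-\big(F_t(x_{t+1})-F_t(x_t)\big)\le\frac1{2\lambda_t}\int\frac{\ell_t^2}{w_t}d\nu\le\frac\beta{2\lambda_t}(\Psi_t+\Psi_{t+1}).$$
Since $F_{t+1}=F_t+\langle\ell_t,\cdot\rangle+(\lambda_{t+1}-\lambda_t)\Psi$, this says
$$\langle\ell_t,x_t\rangle\le F_{t+1}(x_{t+1})-F_t(x_t)+\frac\beta{2\lambda_t}(\Psi_t+\Psi_{t+1})-(\lambda_{t+1}-\lambda_t)\Psi_{t+1}.$$
Sum over $t\le T$ and use $F_1(x_1)=\lambda_1\Psi_1$. The coefficient of $\Psi_1$ is $\beta/(2\lambda_1)-\lambda_1<0$. The coefficient of $\Psi_{t+1}$ is at most $\beta/\lambda_t-(\lambda_{t+1}-\lambda_t)$, which is negative because $\lambda_t(\lambda_{t+1}-\lambda_t)\ge3\beta/(1+\sqrt2)$. Therefore
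$$\sum_{t\le T}\langle\ell_t,x_t\rangle\le F_{T+1}(x_{T+1})\le\langle L_T,x\rangle+\lambda_{T+1}\Psi(x),$$
and $\lambda_{T+1}\le\sqrt{6\beta T}$. ∎

**Proof of Lemma 1.** The first claim follows from $|\ell_t|x\le f^*(|\ell_t|)+f(x)$. The function $f^*$ is convex, nondecreasing, and at least $-f(0)$. Its derivative $g(y)=(f')^{-1}(\max(y,f'(0)))$ is continuous and increases from $0$ to $\infty$. By convexity,
$$g(y)\le f^*(y+1)+f(0),\qquad f(g(y))=yg(y)-f^*(y)\le f^*(2y)+2f(0).$$
Convexity also shows that $f^*(k+c|L_{t-1}|)$ is integrable for all $k\in\mathbb R$ and $c>0$. So for any $\eta>0$, the map $k\mapsto\int g(k-\eta L_{t-1})\,d\pi$ is finite and continuous, with limits $0$ and $\infty$. Choose $k$ where it equals $1$. Then $x=g(k-\eta L_{t-1})$ lies in $K$ and minimizes $(\eta L_{t-1}-k)x+f(x)$ pointwise. Hence it minimizes $\eta\langle L_{t-1},\cdot\rangle+\Psi$ over $K$. ∎

**Lemma 2.** *For each $\alpha\in(0,1]$, one can choose $p_t\in[0,1]$ online so that, for all $g_t\in[-1,1]$ and all $T$,*
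$$\sum_{t\le T}p_tg_t\le5\alpha\sqrt T,\qquad\sum_{t\le T}(p_t-1)g_t\le9\sqrt{T(2+\log(1/\alpha))}.$$

**Proof.** Apply Theorem 4 on a single point of mass $\alpha$, with $K=[0,1/\alpha]$ and $p_t=\alpha x_t$. Take $\varphi(x)=\sqrt{1+\log(1+x)}$ and $f(x)=1+\int_0^x\varphi$. The function $1/f''=2(1+x)\varphi$ equals $2$ at zero and has derivative $2\varphi+1/\varphi\le3f'$. So (1) holds with $\beta=3$. The two bounds follow from $\Psi(0)=\alpha$ and $\Psi(1/\alpha)\le\alpha+\varphi(1/\alpha)\le2\sqrt{2+\log(1/\alpha)}$. ∎

From now on, $\sigma_1,\sigma_2,\dots$ are independent uniform signs and $S_n=\sum_{t\le n}\sigma_t$. We use
$$\mathbb E|S_n|\ge\sqrt{n/2},\qquad\mathbb P\big(S_n\ge\sqrt n/2\big)\ge3/32.\tag{2}$$
The first is Khinchin's inequality [S76]. The second follows from symmetry and the Paley–Zygmund inequality for $S_n^2$, since $\mathbb ES_n^4\le3n^2$.

**Lemma 3.** *Let $a,\kappa>0$, $r\in\mathbb R$, and $T\ge\log(a/\kappa)$. If a mean-zero random variable $G$ satisfies $G\ge-\kappa\sqrt T$ and $G\ge a(S_T)_+-r$, then $r\ge\frac a{12}\sqrt{T\log_+(a/\kappa)}$.*

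**Proof.** Put $y=\log(a/\kappa)$. Taking expectations gives $r\ge a\sqrt{T/8}$, which suffices if $y\le5$.

Otherwise let $m=\lfloor y/5\rfloor\ge y/10$, and split the rounds into $m$ blocks of length at least $T/(2m)$. Applying (2) to each block gives $\mathbb P(S_T\ge\sqrt{mT/8})\ge11^{-m}$. Hence
$$\kappa\sqrt T=\mathbb E\big[G+\kappa\sqrt T\big]\ge\mathbb E(aS_T-r)_+\ge11^{-m}\big(a\sqrt{mT/8}-r\big).$$
Since $11^m\kappa\le ae^{-y/2}\le0.083a$, we obtain $r\ge0.27a\sqrt{mT}\ge a\sqrt{Ty}/12$. ∎

**Proof of Theorem 5.** *Part 1.* Put $B=\gamma+h\sqrt{\log_+(h/\kappa)}$. This function is continuous, nondecreasing, and unbounded, with $B(0)\le\kappa$. For $k\ge1$, let $v_k=\max\{u:B(u)\le2^k\kappa\}$ and $h_k=h(v_k)$. Then
$$h_k\le2^k\kappa,\qquad h_k\sqrt k\le2^{k+1}\kappa.\tag{3}$$
The second inequality is immediate if $h_k\le2^{k/2}\kappa$. Otherwise $k\le4\log(h_k/\kappa)$, so $h_k\sqrt k\le2B(v_k)$.

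Let $x_t^k$ be the play of the given player for $\mathcal X_{v_k}$. Define recursively
$$y_t^0=1,\qquad y_t^k=(1-p_t^k)y_t^{k-1}+p_t^kx_t^k,\qquad g_t^k=\langle\ell_t,x_t^k-y_t^{k-1}\rangle.$$
Both $x_t^k$ and $y_t^{k-1}$ lie in $\mathcal X_{v_k}$, so $|g_t^k|\le2h_k$. Set $p_t^k=0$ for $t\le k$. From round $k+1$ on, choose $p_t^k$ by Lemma 2 with $\alpha=4^{-k}$ and inputs $g_t^k/(2h_k)$. Our player uses $y_t=y_t^t$, which equals $y_t^k$ for all $k\ge t$. By Lemma 2 and (3),
$$\sum_{t\le T}p_t^kg_t^k\le10\kappa2^{-k}\sqrt T,$$
$$\sum_{t\le T}(p_t^k-1)g_t^k\le2h_k\Big(\min(k,T)+9\sqrt{T(2+k\log4)}\Big)\le36h_k\sqrt{kT}\le72\cdot2^k\kappa\sqrt T.$$
By construction,
$$\langle\ell_t,y_t-1\rangle=\sum_{i\ge1}p_t^ig_t^i,\qquad\langle\ell_t,y_t-x_t^k\rangle=(p_t^k-1)g_t^k+\sum_{i>k}p_t^ig_t^i.$$
The first identity gives $R_T(\pi)\le10\kappa\sqrt T$. Given $u$, take the least $k\ge1$ with $B(u)\le2^k\kappa$. Then $u\le v_k$ and $2^k\kappa\le2\max(\kappa,B(u))$. The second identity and $\gamma(v_k)\le2^k\kappa$ give
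$$\overline R_T^\epsilon\le(10\kappa+73\cdot2^k\kappa)\sqrt T\le160(\kappa+B(u))\sqrt T.$$

*Part 2.* Take $\ell_t=-\sigma_t\ell$ and $G=-R_T(\pi)$, which has mean zero. We have $R_T(x)=aS_T-G$, and both $x$ and $1$ lie in $\mathcal X_u$. So $\overline R_T^\epsilon\ge a(S_T)_+-G$. Apply Lemma 3 with $r$ equal to the largest value of $\overline R_T^\epsilon$ over the sign sequences. ∎

## B Proofs of the minimax rates

**Lemma 4.** *For every envelope and every $u\ge0$:*

1. *$H(u)\le\Gamma(u)\le e^{u/2}$, and $u_{j+1}-u_j\ge\log4$.*
2. *$\sum_{u_j\le u}4^j\le\frac43H(u)^2$ and $\sum_{u_j\le u}4^j(u-u_j)\le\frac43\Gamma(u)^2$.*
3. *If $|\ell|\le H(u)\mathbf 1_E$ and $\pi(E)=e^{-u}$, then $\ell\in\mathcal L_H$.*
4. *If $\ell\in\mathcal L_H$ and $E=\{|\ell|>H(u)\}$, then $\pi(E)\le e^{-u}$ and $\int_E\ell^2d\pi\le e^{-u}H(u)^2$. Moreover, $\langle|\ell|,x\rangle\le2H(u)$ for $x\in\mathcal X_u$.*

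**Proof.** Part 1 follows from $(H^2)'\le H^2$ almost everywhere. In part 2, the first sum is geometric, and integrating its bound gives the second.

For part 3, consider a set of mass $e^{-w}$. If $w\ge u$, the mean of $\ell^2$ on it is at most $H(u)^2\le H(w)^2$. If $w<u$, the integral of $\ell^2$ on it is at most $e^{-u}H(u)^2\le e^{-w}H(w)^2$.

For part 4, suppose $\pi(E)=e^{-w}>0$. Then $H(u)<H(w)$, so $w>u$ and $\int_E\ell^2d\pi\le e^{-w}H(w)^2\le e^{-u}H(u)^2$. Finally, $\langle|\ell|,x\rangle\le H(u)+e^u\int_E\ell^2d\pi/H(u)$. ∎

Given $\ell\in\mathcal L_H$, define $D_0=\{|\ell|\le2\}$ and $D_j=\{2^j<|\ell|\le2^{j+1}\}$ for $j\ge1$. By part 4,
$$\pi(D_j)\le e^{-u_j},\tag{4}$$
and $D_j$ is null if $H$ never attains $2^j$.

**Proof of Proposition 1.** *Upper bound.* Let $J=\max\{j:u_j\le u\}$, so that $2^J\le H(u)<2^{J+1}$. Put $b_j=2^{j-J}e^{u_j}$. Define $f$ by $f(0)=4\Gamma(u)^2$ and
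$$f'(x)=\epsilon H(u)^2x+\sum_{j\le J}4^j\log(1+x/b_j).$$
We apply Theorem 4 on $K=\mathcal X_u$. Minimizers exist because $K$ is closed, bounded, and convex in $L^2(\pi)$, and the objectives are convex and continuous there.

On $D_j$ with $j\le J$, we have $\ell^2/f''(x)\le4(x+b_j)$. Elsewhere $|\ell|>H(u)$ and $f''\ge\epsilon H(u)^2$. So Lemma 4 and (4) give
$$\int\frac{\ell^2}{f''(x)}d\pi\le4+4\sum_{j\le J}2^{j-J}+1\le13.$$
Using Lemma 4 and $\sum_{j\le J}4^j(J-j+1)\le\frac{16}94^J$, we also have
$$f'(e^u)\le H(u)^2+\sum_{j\le J}4^j\big(u-u_j+(J-j+1)\log2\big)\le4\Gamma(u)^2.$$
Hence $4\Gamma(u)^2\le\Psi\le8\Gamma(u)^2$ on $K$, and (1) holds with $\beta=13/(4\Gamma(u)^2)$. The regret is at most $8\sqrt{19.5}\,\Gamma(u)\sqrt T\le36\,\Gamma(u)\sqrt T$.

*Lower bound.* Let $n=\lfloor\log_2(1/\epsilon)\rfloor$, so $1\le n\le T/2$. Put $H_i=H(i\log2)$, $V=\sum_{i=0}^{n-1}H_i^2$, and $T_i=\lfloor TH_i^2/V\rfloor$.

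Start with $E_0=\Theta$. In phase $i=0,\dots,n-1$, split $E_i$ into halves $E',E''$ of equal mass, and play $\sigma_tH_i(\mathbf 1_{E'}-\mathbf 1_{E''})$ for $T_i$ rounds. Let $E_{i+1}$ be a half with the smaller loss in this phase. Remaining rounds have zero loss. All these losses lie in $\mathcal L_H$ by Lemma 4.

The player's expected loss is zero and $\pi(E_n)\ge\epsilon$. So (2) gives $\mathbb ER_T^\epsilon\ge\sum_iH_i\sqrt{T_i/2}$. Phases with $T_i=0$ contribute at most $nV/T\le V/2$ to $V$, and the others have $T_i\ge TH_i^2/(2V)$. Thus $\mathbb ER_T^\epsilon\ge\sqrt{TV}/4$. Finally, $H(i\log2+s)^2\le e^sH_i^2$ for $s\ge0$ implies
$$\Gamma(u)^2\le1+\sum_{i=0}^nH_i^2\le1+V+2H_{n-1}^2\le4V.\qquad∎$$

**Proof of Theorem 1.** For part 1, apply Theorem 5 with $h=3H$, $\gamma=36\Gamma$, and $36\kappa$ in place of $\kappa$. Its hypotheses hold by Proposition 1, Lemma 4, and $\|\ell\|_1\le1$.

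For part 2, take $\pi(E)=\epsilon$ and $\ell_t=-\sigma_tH(u)\mathbf 1_E$. Let $G$ be minus the player's total loss, so $\mathbb EG=0$. Experts outside $E$ have zero loss and mass at least $1/2$. Hence $G\ge-\kappa\sqrt T$ and $R_T^\epsilon\ge H(u)(S_T)_+-G$. Since $T\ge3u\ge\log(H(u)/\kappa)$, Lemma 3 applies. Together with Proposition 1, it shows that some sequence has
$$\frac{R_T^\epsilon}{\sqrt T}\ge\max\Big\{\frac{\Gamma(u)}8,\ \frac{H(u)\sqrt{\log_+(H(u)/\kappa)}}{12}\Big\}\ge\frac{\Gamma_\kappa(u)}{20}.\qquad∎$$

## C Proof of the log-normal threshold

**Proof of Theorem 2.** The implication $3\Rightarrow1$ follows by taking $q$ with density in $\mathcal X_u$.

*Proof of $1\Rightarrow2$.* Put $\kappa=\max(1,C\,\Gamma(\log2))$. For each $u\ge\log2$, Theorem 1 with any $T\ge3u$ gives $\Gamma_\kappa(u)\le20C\,\Gamma(u)$. Since $H\le\Gamma$, it follows that $H^2\log H/\Gamma^2$ is bounded on $[0,\infty)$. Therefore so is
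$$\big((\log\Gamma)^2\big)'=\frac{H^2\log\Gamma}{\Gamma^2}=\frac{H^2\log H}{\Gamma^2}+\frac{\log(\Gamma/H)}{(\Gamma/H)^2}.$$

*Proof of $2\Rightarrow3$.* Let $\xi=\log\Gamma$, let $\xi^2$ be $M$-Lipschitz, and put $\Lambda(x)=1+\sum_j4^j\log(1+x/m_j)$. Lemma 4 gives $1\le m_j\le e^{u_j}$ and $2^j\le\Gamma(u_j)$.

*Step 1: growth of the regularizer.* We show that, for some $A$ depending only on $M$,
$$\Lambda(e^u)\le A^2\Gamma(u)^2\qquad\text{for all }u\ge0.\tag{5}$$
Let $u'=u+8\xi(u)$. The Lipschitz condition gives
$$\xi(u')\le\xi(u)+4M,\qquad\xi(s)\le\xi(u)+\sqrt{M(s-u)}\le\xi(u)+\frac{s-u}8+2M\quad(s\ge u).$$
If $u_j\le u'$, then $e^u/m_j=e^{u-u_j+2\xi(u_j)}\le e^{u'-u_j+8M}$. By Lemma 4, these terms contribute at most
$$(1+8M)\sum_{u_j\le u'}4^j(1+u'-u_j)\le\tfrac83(1+8M)\Gamma(u')^2\le\tfrac83(1+8M)e^{8M}\Gamma(u)^2.$$
If $u_j>u'$, then
$$4^j\log(1+e^u/m_j)\le4^je^u/m_j\le e^{u-u_j+4\xi(u_j)}\le e^{8M-(u_j-u')/2}.$$
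Consecutive $u_j$ differ by at least $\log4$, so these terms sum to at most $2e^{8M}$. This proves (5). It also shows that $\sum_j4^j/m_j<\infty$, so $\Lambda$ is continuously differentiable with $\Lambda'(x)=\sum_j4^j/(x+m_j)$.

*Step 2: stability.* Let $f(x)=1+\int_0^x\sqrt\Lambda$, which differs from $f_H$ by a constant. Then $f''=\Lambda'/(2\sqrt\Lambda)$ is positive and nonincreasing, and $f'\to\infty$. Concavity of $\sqrt\Lambda$ gives $x\sqrt{\Lambda(x)}\le2f(x)$. On $D_j$, treating $x\ge m_j$ and $x<m_j$ separately,
$$\frac{\ell^2}{f''(x)}\le8(x+m_j)\sqrt{\Lambda(x)}\le32f(x)+16m_j\sqrt{\Lambda(m_j)}.$$
By (4) and (5), $\pi(D_j)m_j\sqrt{\Lambda(m_j)}\le A/\Gamma(u_j)\le A2^{-j}$. Since $\Psi\ge1$, condition (1) holds with $\beta=32(1+A)$.

*Step 3: existence.* Fix $c>0$. For $x\ge m_je^{4c^2}$ we have $f'(x)\ge2^j\sqrt{\log(1+x/m_j)}\ge c2^{j+1}$. Thus $f^*(c|\ell|)\le c2^{j+1}m_je^{4c^2}$ on $D_j$. Since $\pi(D_j)m_j\le4^{-j}$, this is integrable, and Lemma 1 applies.

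*Step 4: conclusion.* By (5), $f(x)\le1+Ax\,\Gamma(\log_+x)$. Hence $\Psi(dq/d\pi)\le(1+A)\,\mathbb E_q\Gamma(\log_+(dq/d\pi))$. Whenever this is finite, Theorem 4 gives the claim, with $\eta_t=(3\beta t)^{-1/2}$ and $C'=(1+A)\sqrt{6\beta}$. ∎

## D Proofs for linearly decomposable regularizers

We use Burkholder's weak-type inequality [B73, Theorem 3.1]: a martingale $(Y_t)$ with increments $d_t$ satisfies
$$\lambda\,\mathbb P\Big(\big(\textstyle\sum_td_t^2\big)^{1/2}>\lambda\Big)\le3\sup_t\mathbb E|Y_t|\qquad\text{for all }\lambda>0.$$

**Proof of Theorem 3.** The idea is that a lead which earns a set of mass $\epsilon$ a large density earns every smaller set that density too. Smaller sets can carry larger losses, which the adversary then exploits.

*Step 1: comparison between sets.* Suppose $L_{t-1}=-z\mathbf 1_E$, with $\pi(E)=\delta\in(0,\epsilon]$. By Jensen's inequality, the FTRL density is constant on $E$ and on its complement. Its value on $E$ minimizes the strictly convex function
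$$x\mapsto-z\delta x+\delta f_t(x)+(1-\delta)f_t\Big(\frac{1-\delta x}{1-\delta}\Big)\qquad\text{on }[0,1/\delta].$$
Put $b=1/(2\epsilon)\in[1,1/\delta)$. Differentiating at $b$ shows that the minimizer is at least $b$ if and only if
$$z\ge z_t(\delta):=f_t'(b)-f_t'\Big(\frac{1-\delta b}{1-\delta}\Big).$$
Since $b\ge1$, the threshold $z_t(\delta)$ is nondecreasing in $\delta$. Let $Z=3\rho\sqrt T$. Call round $t$ *good* if $z_t(\epsilon)\le Z$, and *bad* otherwise.

*Step 2: most rounds are good.* Suppose there are $m\ge Z$ bad rounds. Fix $E$ of mass $\epsilon$, and play $-(Z/m)\mathbf 1_E$ on bad rounds and zero otherwise. The lead of $E$ never exceeds $Z$, so $\mu_t(E)<1/2$ on every bad round. Then $R_T^\epsilon\ge Z/2>\rho\sqrt T$, a contradiction.

Hence fewer than $Z\le3T/16$ rounds are bad. At least $3T/4-1-3T/16\ge T/2$ good rounds therefore satisfy $t-1\ge T/4$.

*Step 3: random losses on a smaller set.* If $H<12\rho$ everywhere, there is nothing to prove. Otherwise, Proposition 1 gives $H(u)\le\Gamma(u)\le8\rho$, so there is $w>u$ with $H(w)=12\rho$. Take $\pi(E)=\delta=e^{-w}$ and $\ell_t=-12\rho\sigma_t\mathbf 1_E\in\mathcal L_H$. The process
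$$Y_t=\kappa\sqrt T+12\rho\sum_{s\le t}\sigma_s\mu_s(E)$$
is a martingale. The median guarantee gives $Y_T\ge0$. Hence $Y_t\ge0$ and $\mathbb E|Y_t|=\kappa\sqrt T$ for all $t\le T$.

Consider a good round with $t-1\ge T/4$. By (2), with probability at least $3/32$ the lead $12\rho S_{t-1}$ is at least $Z$. In that case Step 1 gives $\mu_t(E)\ge\delta/(2\epsilon)$. Let $N$ count all rounds with $\mu_t(E)\ge\delta/(2\epsilon)$. Then $\mathbb EN\ge3T/64$ and $N\le T$, so $\mathbb P(N>T/64)\ge1/32$.

On this event the square function of $Y$ exceeds $3\rho\delta\sqrt T/(4\epsilon)$. Burkholder's inequality gives $3\rho\delta/(4\epsilon)\le96\kappa$, that is,
$$u+\log(\rho/\kappa)\le w+\log128.$$
Since $\log H$ is $\frac12$-Lipschitz, $H(u+\log(\rho/\kappa))\le\sqrt{128}\cdot12\rho\le136\rho$. ∎

**Proof of Corollary 1.** Let $H(u)=e^{u/p}$ and $\rho_0=136^{-2}(\kappa\epsilon)^{-1/(p-1)}$, so that $\kappa\le\rho_0\le1/\epsilon$. Suppose first that $\kappa<\rho_0$. If the worst-case regret were below $\rho_0\sqrt T$, Theorem 3 would apply with some $\rho\in[\kappa,\rho_0)$. It would give $(\rho/(\kappa\epsilon))^{1/p}\le136\rho$, which forces $\rho\ge\rho_0$, a contradiction. If $\kappa=\rho_0$, then $\rho_0\le\epsilon^{-1/p}\le\Gamma(u)$, and Proposition 1 gives regret at least $\rho_0\sqrt T/8$.

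For the upper bound, let $r=p/(p-1)$ and $f(x)=(1+x)^r$. Then $f^*(y)\le y^p$ for $y\ge0$, so Lemma 1 applies. Hölder's inequality and $\Psi\ge1$ give
$$\int\ell^2(1+x)^{2-r}d\pi\le\|\ell\|_p^2\,\Psi(x)^{1-2/p}\le\Psi(x).$$
Thus (1) holds with $\beta=1/(r(r-1))$. For $x\in\mathcal X_u$ we have $\Psi(x)\le2(2/\epsilon)^{r-1}\le4\epsilon^{-1/(p-1)}$, and Theorem 4 completes the proof. ∎
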